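\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\rag}{\mathrm{rag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Loss}{\mathcal{L}_{\mathrm{tt+rag}}}
\newcommand{\errv}{\mathrm{err}_{\mathrm{variance}}}
\newcommand{\errb}{\mathrm{err}_{\mathrm{bias}}}

\title{Retrieval as a Jacobian Correction:\\ A Short Proof of the Population Loss of RAG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
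Retrieval-augmented generation (RAG) makes the context of a model depend on its query. For in-context linear regression, Guo et al.\ (2025) found the exact population loss under this dependence, through a long calculation with sixth-order Gaussian moments. In this paper, we give a short proof of their theorem in full. We integrate by parts in the query, which expresses the prediction error through the estimation error and its Jacobian. The Jacobian of the bias is linear in a single Gaussian vector, the sum of the retrieved inputs. As a result, the proof computes no sixth moment, enumerates no pairings, and needs no case analysis over pairs of examples. It also shows that three scalars, together with the number of retrieved examples, generate all the coefficients of the bias. Changing these scalars gives the exact bias under non-uniform retrieval.
\end{abstract}

\section{Introduction}

Retrieval-Augmented Generation (RAG) supplies a language model with material selected for the query at hand~\citep{lewis2020}. When this material consists of labeled examples, RAG is a form of in-context learning (ICL) whose demonstrations are correlated with the query. \citet{guo2025} study this form for linear self-attention, modeling each retrieved input as a Gaussian perturbation of the query. Their main theorem gives the exact bias and variance for an arbitrary weight matrix. Their finite-sample bound and their choice of the number of retrieved examples are derived from it.

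The difficulty is that the prediction is cubic in the query, so the loss has degree six. The original proof expands the Gram matrix of the context and separates four kinds of products: in-context with in-context, in-context with retrieved, a retrieved example with itself, and two distinct retrieved examples. It evaluates them using fourth-moment formulas, five mixed-moment identities, and a sixth-moment identity obtained by listing fifteen pairings.

We avoid this expansion. Up to the noise in the query label, the prediction error is $x_q^\top h$, where $x_q$ is the query and $h$ is the error in the estimated regression vector. In ordinary ICL, $h$ is independent of $x_q$ and $\E(x_q^\top h)^2=\E\|h\|^2$. With retrieval, Gaussian integration by parts gives the same formula with a correction determined by the Jacobian of $h$ in $x_q$. Moving the query translates all the retrieved inputs together, so this Jacobian sees them only through their sum.

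The paper makes the following contributions:
\begin{itemize}
\item We prove the theorem of \citet{guo2025} for every weight matrix, symmetric or not, and every task vector. The only moment identity used is $\E[zz^\top f]=\E[fI+\nabla^2f]$ for a standard Gaussian $z$, and we include its proof.
\item We explain the coefficients of the bias. They come from the mean and covariance of the Gram matrix and from the covariance of the sum of the retrieved inputs.
\item We obtain, by the same proof, the exact loss when every retrieved example has its own offset variance and its own noise distribution.
\end{itemize}

\section{Related Work}

\paragraph{Retrieval Augmented Generation}
The model, Theorem~\ref{thm:main}, and the elementary bias-variance split that starts its proof are due to \citet{guo2025}. Theirs is the only earlier proof of the full statement that we know. Before them, \citet{li2024} modeled RAG by demonstrations drawn from $\N(\alpha x_q,(1-\alpha^2)I)$ and found the optimal weights and the task-averaged risk. Sixth Gaussian moments enter their analysis as well.

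\paragraph{In-context Learning (ICL)}
Linear self-attention with independent demonstrations was analyzed by \citet{ahn2023} and \citet{zhang2024}. \citet{letey2026} allow a covariance matrix $K$ across the context and a vector $k$ of covariances with the query. They express a task-averaged risk, in a high-dimensional regime with weak correlations, through $\tr(K^2)$, $k^\top k$ and $k^\top Kk$. Our scalars $b$, $n$ and $c$ below are these statistics for the RAG model. The identity proved here is exact in every dimension and holds for each fixed task.

\paragraph{Gaussian Integration by Parts}
Our tool is classical and goes back to \citet{stein1981}. Lemma~\ref{lem:stein} is an uncentered form of the second-order Stein formula; see \citet[Theorem~2.1]{bellec2021}. Lemma~\ref{lem:gram} is a standard Wishart-type moment. Both are proved below in a few lines. Stein's lemma has also been used in ICL theory, for instance by \citet{chen2024}, who apply it to the context inputs of softmax attention. What we add is its application to the query in the RAG model, where it removes the sixth-order calculation.

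\section{Problem Setup}

We work in the test-time model of \citet{guo2025}. The theorem holds for all weights, so pretraining plays no role.

\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\one$ for the all-ones vector. The Jacobian of $h:\R^d\to\R^d$ is the matrix $J$ with entries $J_{kl}=\partial_lh_k$.

\paragraph{Inference Data (with RAG)}
A prompt has a query $x_q\in\R^d$, in-context inputs $x_1,\dots,x_m$, and retrieved inputs
\[
x_{m+i}=x_q+r_i,\qquad i\in[n].
\]
The labels are $y_i=x_i^\top\beta+\epsilon_i$ for $i\in[m+n]\cup\{q\}$, where $\beta=\beta_{\mathrm{tt}}$ is the test-time task vector. Let $X\in\R^{(m+n)\times d}$ have rows $x_1^\top,\dots,x_{m+n}^\top$, and let $y=X\beta+\epsilon$ collect their labels.

\paragraph{Model Architecture and Testing}
Linear self-attention with weight $W\in\R^{d\times d}$ has prediction and population loss
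\[
\hat y_q=x_q^\top WX^\top y,\qquad \Loss(W)=\E(y_q-\hat y_q)^2 .
\]
As in the original theorem, expectations are conditional on $\beta$, which may be any vector. With $\E_\epsilon$ denoting the average over all label noise, define
\[
\errv(W)=\E\big(\hat y_q-\E_\epsilon\hat y_q\big)^2,\qquad
\errb(W)=\E\big(\E_\epsilon\hat y_q-\E_\epsilon y_q\big)^2 .
\]

\section{Theoretical Analysis: Population Loss for RAG}

Two assumptions are in force throughout.

\begin{assumption}[Gaussian Retrieval Offset]\label{ass:offset}
For each $i\in[n]$, $r_i\sim\N(0,\delta_i^2I)$.
\end{assumption}

\begin{assumption}[Data Assumption]\label{ass:data}
For $i\in[m]\cup\{q\}$, $x_i\sim\N(0,I)$ and $\epsilon_i\sim\N(0,\sigma^2)$. For $i\in[n]$, $\epsilon_{m+i}\sim\N(0,\sigma_{\rag,i}^2)$. These variables and the offsets are mutually independent.
\end{assumption}

The data assumption of \citet{guo2025} also lists the retrieved inputs as i.i.d.\ standard Gaussians. That clause conflicts with their definition $x_q+r_i$. Their formula and proof use the definition, and so do we.

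\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Overview of the Key Results}
\begin{itemize}
\item (\textit{Uniform Noise}) The bias and the variance are each an estimation error plus a Jacobian correction. The correction is evaluated using second moments alone.
\item (\textit{Non-Uniform Noise}) The bias keeps the same form, with new values for three scalars.
\end{itemize}
\end{minipage}}
\end{center}

\paragraph{Roadmap}
Section~\ref{sec:uniform} states the theorem, identifies its coefficients, and outlines the argument. Section~\ref{sec:nonuniform} gives the non-uniform version. The two lemmas are in Appendix~\ref{app:prelim}, and the complete proofs are in Appendix~\ref{app:proof}.

\subsection{Uniform Retrieval Noise}\label{sec:uniform}

\begin{assumption}[Uniform Retrieval Noise]\label{ass:uniform}
For all $i\in[n]$, $\sigma_{\rag,i}^2=\sigma_\rag^2$ and $\delta_i^2=\delta^2$.
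\end{assumption}

\begin{theorem}[Population Loss for ICL with RAG Examples; \citealp{guo2025}]\label{thm:main}
Under Assumptions~\ref{ass:offset}--\ref{ass:uniform}, for every $W\in\R^{d\times d}$ and $\beta\in\R^d$,
\begin{align}
\Loss(W)&=\errv(W)+\errb(W)+\sigma^2,\label{eq:split}\\
\errv(W)&=\big[m\sigma^2+(1+\delta^2)n\sigma_\rag^2\big]\tr(W^\top W)+n\sigma_\rag^2\tr(W^2)+n\sigma_\rag^2\tr(W)^2,\label{eq:var}\\
\errb(W)&=\beta^\top\big[I-(n\delta^2+2n+m)(W+W^\top)-2n\tr(W)I+M_4\big]\beta,\notag
\end{align}
where $M_4:=\E[X^\top XW^\top x_qx_q^\top WX^\top X]$ equals
\begin{align*}
M_4&=\big[n^2(2+\delta^2)+n(m+\delta^2)\big]\big(W^2+(W^2)^\top+\tr(W)(W+W^\top)\big)+2n(n+\delta^2)WW^\top\\
&\quad+\big[m^2+m+mn(2+2\delta^2)+n^2(2+2\delta^2+\delta^4)+n(2\delta^2+\delta^4)\big]W^\top W\\
&\quad+\big[n^2+n\delta^2\big]\big(\tr(W)^2+\tr(W^2)\big)I+\big[m+n^2+n(2\delta^2+\delta^4)\big]\tr(W^\top W)I .
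\end{align*}
\end{theorem}

The coefficients have a simple origin. The rows of $X$ are centered and jointly Gaussian, with
\[
\E[x_ix_j^\top]=K_{ij}I,\qquad K=\begin{pmatrix}I_m&0\\0&\one\one^\top+\delta^2I_n\end{pmatrix}.
\]
The sum of the retrieved inputs, $s:=nx_q+\sum_{i=1}^nr_i$, satisfies $\E[ss^\top]=(n^2+n\delta^2)I$. Set
\begin{equation}\label{eq:abc}
a:=\tr(K)=m+n(1+\delta^2),\qquad
b:=\tr(K^2)=m+n^2+n(2\delta^2+\delta^4),\qquad
c:=n^2+n\delta^2 .
\end{equation}
Then $n\delta^2+2n+m=a+n$, and the five coefficients of $M_4$ are, in the order displayed,
\begin{equation}\label{eq:coeffs}
na+c,\qquad 2c,\qquad a^2+b,\qquad c,\qquad b .
\end{equation}

To sketch the proof, both errors have the form $\E(x_q^\top h)^2$, with $h=WX^\top\epsilon$ for the variance and $h=(WX^\top X-I)\beta$ for the bias. Integrating by parts in the query gives
\[
\E(x_q^\top h)^2=\underbrace{\E\|h\|^2}_{\text{estimation error}}+\underbrace{\E\big[\tr(J)^2+\tr(J^2)+2h^\top\nabla\tr(J)\big]}_{\text{Jacobian correction}} .
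\]
For the variance, $J$ is a scalar multiple of $W$, and the first three terms are exactly the three terms of~\eqref{eq:var}. For the bias, the estimation error is computed as in ordinary ICL and brings in $a$ and $b$. The Jacobian is linear in $s$ and brings in $c$. Appendix~\ref{app:proof} carries out both computations.

As a check, take $d=n=1$, $m=0$, $\delta=0$, $\beta=1$ and $W=w$. Then $a=b=c=1$ and the formula for the bias gives $1-6w+15w^2$, which is $\E(wx_q^3-x_q)^2$.

\subsection{Non-Uniform Retrieval Noise}\label{sec:nonuniform}

The argument uses the offset variances only through $K$ and $\E[ss^\top]$, and it uses only two moments of the label noise. Uniformity can therefore be dropped.

\begin{proposition}[Population Loss under Non-Uniform Retrieval]\label{prop:nonuniform}
Under Assumptions~\ref{ass:offset} and~\ref{ass:data}, the decomposition~\eqref{eq:split} holds with
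\[
\errv(W)=m\sigma^2\tr(W^\top W)+\sum_{i=1}^n\sigma_{\rag,i}^2\big[(1+\delta_i^2)\tr(W^\top W)+\tr(W^2)+\tr(W)^2\big].
\]
The bias is as in Theorem~\ref{thm:main}, with the coefficients $a+n$ and~\eqref{eq:coeffs} evaluated at
\[
a=m+n+\sum_{i=1}^n\delta_i^2,\qquad b=m+n^2+\sum_{i=1}^n(2\delta_i^2+\delta_i^4),\qquad c=n^2+\sum_{i=1}^n\delta_i^2 .
\]
The same is true if the label noises have any centered distributions with the stated variances.
\end{proposition}

This covers both the distance-proportional noise and the distance-weighted mixture noise of \citet{guo2025}. In those two models they derive variance formulas of this form, and state the bias as an order bound at the pretrained weight.

\section{Conclusion and Limitations}

Differentiating in the query reduces the population loss of RAG to an ordinary estimation error and a few second moments. This gives a short proof of the theorem of \citet{guo2025}, accounts for its coefficients, and handles non-uniform retrieval at no extra cost.

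The argument needs a Gaussian query for the integration by parts, and a Gaussian context for the covariance of the Gram matrix. Like the original theorem, it concerns isotropic inputs and one layer of linear attention. We have not revisited the asymptotic consequences or the experiments of the original paper.

\appendix

\section{Technical Preliminaries}\label{app:prelim}

Let $z\sim\N(0,I_d)$ and let $f$ be a polynomial in $z$. Integration by parts against the Gaussian density gives $\E[z_kf]=\E[\partial_kf]$. Applying this twice,
\begin{equation}\label{eq:ibp}
\E[z_kz_lf]=\E[\partial_k(z_lf)]=I_{kl}\E[f]+\E[\partial_k\partial_lf].
\end{equation}

\begin{lemma}[Jacobian Correction]\label{lem:stein}
If $z\sim\N(0,I_d)$ and $h=h(z)\in\R^d$ is a polynomial map with Jacobian $J$, then
\[
\E(z^\top h)^2=\E\big[\|h\|^2+\tr(J)^2+\tr(J^2)+2h^\top\nabla\tr(J)\big].
\]
\end{lemma}

\begin{proof}
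Take $f=h_kh_l$ in~\eqref{eq:ibp} and sum over $k,l$, using the product rule
\[
\partial_k\partial_l(h_kh_l)=J_{kk}J_{ll}+J_{kl}J_{lk}+h_k\,\partial_kJ_{ll}+h_l\,\partial_lJ_{kk}.\qedhere
\]
\end{proof}

\begin{lemma}[Mean and Covariance of the Gram Matrix]\label{lem:gram}
If the rows $x_i^\top$ of $X$ are centered and jointly Gaussian with $\E[x_ix_j^\top]=K_{ij}I$, then
\[
\E[X^\top X\beta]=\tr(K)\,\beta,\qquad \Cov(X^\top X\beta)=\tr(K^2)\big(\|\beta\|^2I+\beta\beta^\top\big).
\]
\end{lemma}

\begin{proof}
Choose an orthogonal $O$ with $OKO^\top=\diag(\lambda_i)$. The matrix $OX$ has the same Gram matrix as $X$, and its rows are independent with laws $\N(0,\lambda_iI)$. Hence $X^\top X\beta$ is distributed as a sum of independent copies of $zz^\top\beta$ with weights $\lambda_i$. The vector $zz^\top\beta$ has mean $\beta$. By~\eqref{eq:ibp} with $f=(z^\top\beta)^2$, its second-moment matrix is $\|\beta\|^2I+2\beta\beta^\top$, so its covariance is $\|\beta\|^2I+\beta\beta^\top$. The means add with weights $\lambda_i$ and the covariances with weights $\lambda_i^2$.
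\end{proof}

\section{Proofs for RAG}\label{app:proof}

Write $t:=\tr(W)$ and $S:=W+W^\top$. We restate the theorem using~\eqref{eq:abc} and~\eqref{eq:coeffs}, prove it, and then record what changes in the non-uniform case.

\subsection{Uniform Retrieval Noise}

\begin{theorem*}[Restatement of Theorem~\ref{thm:main}]
Under Assumptions~\ref{ass:offset}--\ref{ass:uniform}, equations~\eqref{eq:split} and~\eqref{eq:var} hold, and $\errb(W)=\beta^\top[I-(a+n)S-2ntI+M_4]\beta$, where
\begin{equation}\label{eq:M4}
\begin{aligned}
M_4&=(na+c)\big(W^2+(W^2)^\top+tS\big)+2c\,WW^\top+(a^2+b)W^\top W\\
&\quad+c\big(t^2+\tr(W^2)\big)I+b\tr(W^\top W)I .
\end{aligned}
\end{equation}
\end{theorem*}

\begin{proof}
The prediction error is
\[
\hat y_q-y_q=x_q^\top WX^\top\epsilon+x_q^\top(WX^\top X-I)\beta-\epsilon_q .
\]
The label noises are centered and independent of each other and of the inputs, so the three terms are orthogonal in $L^2$. Their second moments are $\errv(W)$, $\errb(W)$ and $\sigma^2$. This proves~\eqref{eq:split}.

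The first two terms have the form $x_q^\top h$. For each, we apply Lemma~\ref{lem:stein} with $z=x_q$, holding the in-context inputs, the offsets and the noises fixed, and then average over these. Thus derivatives act on every retrieved input $x_q+r_i$.

\paragraph{Variance-Induced Error}
Take $h=WX^\top\epsilon=\sum_i\epsilon_iWx_i$. Then $J=eW$ with $e:=\sum_{i=1}^n\epsilon_{m+i}$, and $\nabla\tr(J)=0$. Lemma~\ref{lem:stein} gives
\begin{equation}\label{eq:var-general}
\errv(W)=\Big(\sum_{i=1}^{m+n}K_{ii}\E[\epsilon_i^2]\Big)\tr(W^\top W)+\E[e^2]\big(t^2+\tr(W^2)\big).
\end{equation}
The sum equals $m\sigma^2+(1+\delta^2)n\sigma_\rag^2$, and $\E[e^2]=n\sigma_\rag^2$. This proves~\eqref{eq:var}.

\paragraph{Bias-Induced Error}
Take $h=(WX^\top X-I)\beta$. By Lemma~\ref{lem:gram},
\[
\E[h]=(aW-I)\beta,\qquad \Cov(h)=b\,W\big(\|\beta\|^2I+\beta\beta^\top\big)W^\top .
\]
The map $u\mapsto uu^\top\beta$ has Jacobian $u\beta^\top+(\beta^\top u)I$, which is linear in $u$. Summing over the retrieved inputs gives $J=Ws\beta^\top+(\beta^\top s)W$, where $s=nx_q+\sum_ir_i$. With $v:=(W^\top+tI)\beta$, it follows that
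\begin{gather*}
\tr(J)=v^\top s,\qquad \nabla\tr(J)=nv,\\
\tr(J^2)=(\beta^\top Ws)^2+2(\beta^\top s)(\beta^\top W^2s)+(\beta^\top s)^2\tr(W^2).
\end{gather*}
Since $\E\|h\|^2=\|\E h\|^2+\tr\Cov(h)$ and $\E[ss^\top]=cI$, the four terms of Lemma~\ref{lem:stein} are
\begin{align*}
\E\|h\|^2&=\beta^\top\big[I-aS+(a^2+b)W^\top W+b\tr(W^\top W)I\big]\beta,\\
\E[\tr(J)^2]&=c\,\beta^\top\big[WW^\top+tS+t^2I\big]\beta,\\
\E[\tr(J^2)]&=c\,\beta^\top\big[WW^\top+W^2+(W^2)^\top+\tr(W^2)I\big]\beta,\\
2n\,v^\top\E[h]&=n\,\beta^\top\big[a\big(W^2+(W^2)^\top+tS\big)-S-2tI\big]\beta .
\end{align*}
Their sum is the claimed bias, with the right side of~\eqref{eq:M4} in place of $M_4$.

Finally, the part of $\errb(W)$ of degree two in $W$ is $\E(x_q^\top WX^\top X\beta)^2=\beta^\top M_4\beta$. The two sides of~\eqref{eq:M4} are therefore symmetric matrices with the same quadratic form, so they are equal.
\end{proof}

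\subsection{Non-Uniform Retrieval Noise}

\begin{proof}[Proof of Proposition~\ref{prop:nonuniform}]
The lower block of $K$ is now $\one\one^\top+\diag(\delta_1^2,\dots,\delta_n^2)$. Hence $\tr(K)=a$, $\tr(K^2)=b$ and $\E[ss^\top]=cI$ hold with the stated values, and the computation of the bias is unchanged. Equations~\eqref{eq:split} and~\eqref{eq:var-general} used only that the noises are centered, square integrable, and independent of each other and of the inputs. Substituting $K_{m+i,m+i}=1+\delta_i^2$ and $\E[e^2]=\sum_i\sigma_{\rag,i}^2$ in~\eqref{eq:var-general} gives the variance.
\end{proof}

\end{document}
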